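# RESTORING SELF-SIMILAR IMAGES FROM IMPULSE OR MIXED GAUSSIAN-IMPULSE NOISE: A SQUARE-ROOT ERROR BOUND IN POLYNOMIAL TIME AND ITS CONDITIONAL OPTIMALITY

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how well an image can be restored when nothing is known about it except that its patches are redundant. We consider images with $N$ pixels which, once extended by zero, contain at most $k\ell^2$ different $\ell\times\ell$ patches for every $\ell$. The number of gray levels, the impulse noise ratio $0<p<1$ and the Gaussian noise level $\sigma\ge0$ are fixed and known. We give a patch-based scheme that runs in polynomial time, does not need $k$, and leaves on average at most $k^8\sqrt N$ wrong pixels, up to logarithmic factors. It compares patches on sparse shapes, which it learns from the correlations of its own residual. A variant running in quasi-polynomial time leaves $k$ wrong pixels up to logarithmic factors, which is nearly minimax. Under the hypergraph planted clique conjecture, no polynomial-time method reaches $N^{1/2-\varepsilon}$ wrong pixels when $k=N^\kappa$, however small $\kappa,\varepsilon>0$ are. The results are asymptotic, and the logarithmic factors are large.

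**Key words.** restoration, impulse noise, Gaussian noise, non local methods, image patch, patch complexity, minimax risk, planted clique.

## 1. Introduction.

Random-valued impulse noise replaces part of the pixels of an image by arbitrary gray levels, and it usually comes on top of a Gaussian sensor noise. In a smooth region, a damaged pixel stands out against its neighbors. In a texture, the neighbors give no such indication, and the information has to be found in other places where the same pattern occurs.

This is the principle of the NL-means [5]. Delon and Desolneux [9] adapted it to impulse and mixed noise, using a robust distance between patches, a maximum likelihood estimator and a few iterations. Their method, PARIGI, is at its best on geometrically regular textures. They close their paper by asking which classes of images suit each family of denoisers, and what the theoretical limits of impulse noise removal are, in the spirit of [7, 15].

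Existing theory says little about images whose only regularity is repetition. Convergence theorems for patch averages are proved in [5] and, for mixed noise, in [12]. The rates of [1] concern Gaussian noise and images made of smooth regions, thin features and regular patterns. The discrete universal denoiser [18] is efficient and needs no image model, but it competes with filters that see $O(\log N)$ pixels, so it ignores repetitions on longer scales. Denoising by compression [10] takes all scales into account. It requires a search among all short descriptions, which [13] approaches by simulated annealing. We know of no earlier work that determines what an efficient algorithm can gain from redundancy alone.

We address this question for images with at most $k\ell^2$ different $\ell\times\ell$ patches. Without a limit on computation, the best possible number of wrong pixels is about $k$. We show that quasi-polynomial time suffices to reach it, and that a polynomial-time patch-based scheme reaches about $k^8\sqrt N$. Under a standard hardness conjecture, the exponent $1/2$ cannot be lowered when $k$ is a small power of $N$. In this sense, the patch-based approach is optimal among efficient methods on highly redundant images.

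The main obstacle is the distance between patches. Two noisy $\ell\times\ell$ patches reveal their true distance only up to about $\ell$ pixels, so a fine detail in a large patch is lost. A rough count suggests that square patches leave $N/\ell+k\ell^2$ errors, that is $k^{1/3}N^{2/3}$ at best. We get around this by studying the errors of an arbitrary estimate. Either they vary from one replica of a patch to the next, and a vote removes them, or they repeat. In the second case, correlations of order at most four point to a small set of offsets on which errors are frequent. Patches restricted to this set can be compared accurately.

Several ingredients come from earlier work. Patches of adaptive shape are used in [8], and autocorrelations are used in [2] to recover a pattern repeated in noise. Lemma 4.2 is an instance of dependent random choice [11]. The splitting of the noise in Section 2.4 is a form of the cloning of [4]. The reduction of Section 6.2 follows those used for tensors in [16, 19].

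Section 2 describes the model and states the results. Section 3 analyzes the errors of an arbitrary estimate, and Section 4 deals with the shape of the patches. The two denoising schemes are assembled in Section 5. Lower bounds are proved in Section 6.

## 2. Patch redundancy and restoration.

### 2.1. Noise model.

Let $\Omega=\{0,\dots,n-1\}^2$ with $n\ge2$, and put $N=n^2$ and $\lambda=\log N$. The original image $u^0$ takes its values in $\{0,\dots,M\}$, with $M\ge1$. We observe

$$U=(1-T)\,[u^0+W]+T\,V. \tag{2.1}$$

Here $T(x)$ is Bernoulli with parameter $p\in(0,1)$, $V(x)$ is uniform on $\{0,\dots,M\}$, $W(x)\sim\mathcal N(0,\sigma^2)$, and all these variables are independent. The bracket denotes rounding to the nearest gray level. This is the model of [9] with a quantized output. Pure impulse noise corresponds to $\sigma=0$.

The parameters $M,p,\sigma$ are fixed and known. The letters $C$ and $c$ denote positive constants that depend only on them. We write $d(u,u')$ for the number of pixels at which two images differ.

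The matrix $\Pi(i,j)=\mathbb P[U(x)=j\mid u^0(x)=i]$ has all its entries at least $p/(M+1)$. It is also invertible. Indeed, if $\sum_i a_i\Pi(i,\cdot)=0$, then $\sum_i a_i=0$, and hence $\sum_i a_i\mathbb P([i+W]=j)=0$ for all $j$. For $\sigma=0$ this gives $a=0$. For $\sigma>0$, the function $\sum_i a_ie^{-(y-i)^2/2\sigma^2}$ must vanish in each of the $M+1$ quantization intervals. Up to a positive factor it is a polynomial of degree at most $M$ in $e^{y/\sigma^2}$, so again $a=0$.

### 2.2. Self-similar images.

All images are extended by zero to $\mathbb Z^2$. The *window* of side $\ell$ at $x$ is $x+\{0,\dots,\ell-1\}^2$. For $k\ge1$, we define

$$\mathcal C_k=\{u:\ \text{for every }\ell\ge1,\ \text{the windows of side }\ell\text{ show at most }k\ell^2\text{ different patches of }u\}.$$

In dimension one, the analogous measure agrees, up to logarithmic factors, with the number of copy operations needed to build the signal [14, 17]. A two-dimensional version is studied in [6].

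An image with period $a$ in both directions has at most $(a+2\ell)^2+1$ patches of side $\ell$, and so belongs to $\mathcal C_{10a^2}$. A square lattice of isolated dots belongs to $\mathcal C_{10}$, whatever its spacing. Hierarchical examples appear in Section 6.2.

### 2.3. Main results.

The two upper bounds apply to every image. They involve its distance to $\mathcal C_k$, and the algorithms know neither $k$ nor this distance.

**Theorem 2.1.** *There is a randomized algorithm, running in time polynomial in $N$, whose output $\hat u$ satisfies, for every image $u^0$, every $k\ge1$ and every $u^*\in\mathcal C_k$,*

$$\mathbb E\,d(\hat u,u^0)\le C\left(k^8\lambda^{102}\sqrt N+k^5\lambda^{59}\,d(u^0,u^*)\right).$$

**Theorem 2.2.** *There is a randomized algorithm, running in time $\exp(C\lambda^6)$, whose output satisfies, for every $u^0$, every $k\ge1$ and every $u^*\in\mathcal C_k$,*

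$$\mathbb E\,d(\hat u,u^0)\le C\left(k\lambda^{21}+\lambda\,d(u^0,u^*)\right).$$

*Conversely, if $4\le k\le N$, every estimator satisfies $\max_{u^0\in\mathcal C_k}\mathbb E\,d(\hat u,u^0)\ge pk/32$.*

The last result is conditional. In a random $r$-uniform hypergraph on $\nu$ vertices, each set of $r$ vertices is an edge with probability $1/2$, independently. To plant a clique is to draw a uniformly random set of vertices of a given size and add all the edges inside it.

**Hypergraph planted clique conjecture** [3, 16, 19]. *For every $r\ge2$ and $0<\varepsilon<1/2$, no randomized polynomial-time test decides, with error probabilities tending to zero, whether a clique of size $\lceil\nu^{1/2-\varepsilon}\rceil$ has been planted.*

**Theorem 2.3.** *Assume this conjecture, and let $\kappa,\varepsilon>0$. No randomized polynomial-time algorithm satisfies $\mathbb E\,d(\hat u,u^0)\le N^{1/2-\varepsilon}$ for all large $n$ and all $u^0\in\mathcal C_{N^\kappa}$.*

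Thus, for $k=N^\kappa$ with $0<\kappa<1$, the optimal exponent of the error is $\kappa$. The best exponent attainable in polynomial time is at most $1/2+8\kappa$ and, under the conjecture, at least $1/2$.

### 2.4. Reduction to binary images.

We may assume that $N$ is large. We restore each binary digit of $u^0$ separately, which multiplies the error by at most $\lceil\log_2(M+1)\rceil$. Let $v$ and $v^*$ be the same binary digit of $u^0$ and of $u^*$. Then $v^*\in\mathcal C_k$. The pixels where $v\ne v^*$ are called *defects*, and their number is $z\le d(u^0,u^*)$.

We need several independent noisy versions of $v$. Put $R=3\lceil128\lambda^2\rceil$.

**Lemma 2.4.** *There is a number $B$, with $2\le B\le C\lambda^2$, such that one can generate from $U$, in polynomial time, random images $Y_1,\dots,Y_R$ with the following properties. The variables $Y_i(x)$, for $i\le R$ and $x\in\Omega$, are independent, $\mathbb EY_i(x)=v(x)$, and $2Y_i(x)-1=\pm B$.*

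*Proof.* Since $\Pi$ is invertible, there is a function $\psi$ on the gray levels such that $\mathbb E\psi(U(x))=2v(x)-1$ for every $u^0$. Let $A=\max(1,\max|\psi|)$ and $B=2AR$. For $y\in\{-1,1\}^R$, put $Q_\pm(y)=2^{-R}\prod_i(1\pm y_i/B)$. We have

$$\frac{|Q_+-Q_-|}{Q_++Q_-}\le\frac12\left|\log\frac{Q_+}{Q_-}\right|\le\frac R{B-1}\le\frac1A.$$

Hence $\frac12(Q_++Q_-)+\frac12\psi(U(x))(Q_+-Q_-)$ is a probability distribution. It depends on $y$ only through $\sum_i y_i$, so it is easy to sample. Draw $y$ from it, independently for each $x$, and set $Y_i(x)=(1+By_i)/2$. Averaged over $U(x)$, the law of $y$ is $Q_+$ if $v(x)=1$ and $Q_-$ if $v(x)=0$. These are product laws with the required means. ∎

We call the $Y_i$ *copies*, and we set them to $0$ outside $\Omega$. An *estimate* is a binary image $g$ that vanishes outside $\Omega$. Its *errors* are the pixels where $g\neq v$, and we write $\operatorname{err}(g)=d(g,v)$. Whenever a patch is written into an estimate, only its part inside $\Omega$ is written. This cannot create additional errors.

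Positions range over $\Gamma=\{-n+1,\dots,n-1\}^2$, which has at most $4N$ elements. Scales $\ell$ range over the powers of two not exceeding $n$. Ties are broken by a fixed rule.

## 3. Structure of the errors.

### 3.1. Vote between replicas.

A copy $Y$ allows us to check a modification before accepting it. Put $b=6B\sqrt\lambda$. To the replacement of an estimate $g$ by $h$, we assign the *score*

$$\sum_x\big(h(x)-g(x)\big)\big(2Y(x)-1\big)-b\sqrt{d(g,h)}.$$

If $g$ and $h$ are independent of $Y$, the sum has mean $\operatorname{err}(g)-\operatorname{err}(h)$, which we call the *gain*. By Hoeffding's inequality, with probability at least $1-2N^{-18}$,

$$\text{gain}-2b\sqrt{d(g,h)}\le\text{score}\le\text{gain}. \tag{3.1}$$

A *vote* in the window at $x$ is specified by two positions $x_1,x_2\in\Gamma$. For each pixel $x+t$ of the window, it replaces $g(x+t)$ by the majority of $g(x+t)$, $g(x_1+t)$ and $g(x_2+t)$. Taking $x_1=x$ changes nothing.

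The *value* of a window is the maximum, over its votes, of $\text{gain}-2b\sqrt{d(g,h)}$. It is nonnegative. A *grid* is a partition of $\mathbb Z^2$ into the windows of side $\ell$ placed at the points of a translate of $\ell\mathbb Z^2$. We denote by $\mathcal V(g)$ the largest total value of the windows of a grid, over all scales and translates.

Let $\mathcal G$ be a list of estimates that contains $g$. The procedure $\mathrm{Vote}(g,\mathcal G,Y)$ works as follows. For each $g'\in\mathcal G$ and each grid, it finds in every window the vote on $g'$ with the highest score. It adds these scores to the score of replacing $g$ by $g'$. It keeps the image $g'$ and the grid with the highest total, and returns $g'$ modified by the selected votes.

**Lemma 3.1.** *Suppose that $g$ and $\mathcal G$ are independent of $Y$, and that $|\mathcal G|\le N^2$. With probability at least $1-N^{-2}$, the output $g^+$ satisfies $\operatorname{err}(g^+)\le\operatorname{err}(g)$ and, for every $g'\in\mathcal G$,*

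$$\operatorname{err}(g^+)\le\operatorname{err}(g')-\mathcal V(g')+2b\sqrt{\operatorname{err}(g)+\operatorname{err}(g')}. \tag{3.2}$$

*Proof.* At most $N^8$ replacements are scored, so we may assume that (3.1) holds for all of them. The windows of a grid are disjoint, so their gains add up. Therefore $\operatorname{err}(g)-\operatorname{err}(g^+)$ is at least the highest total. This total is nonnegative, since changing nothing is allowed. By (3.1), it is also at least

$$\operatorname{err}(g)-\operatorname{err}(g')-2b\sqrt{d(g,g')}+\mathcal V(g').$$

Finally, $d(g,g')\le\operatorname{err}(g)+\operatorname{err}(g')$. ∎

### 3.2. A dichotomy.

The next statement is deterministic and makes no assumption on how $g$ was obtained. It says that when voting is useless, the errors repeat along some shape.

**Proposition 3.2.** *Let $s\ge50b^2$ be an integer, and let $g$ be an estimate with $m$ errors, where $m\ge864s$ and $m\ge10^6\lambda z$. Then at least one of the following holds.*

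*(a) $\mathcal V(g)\ge m/(64\lambda)$.*

*(b) There are a scale $\ell$ with $\ell^2\le864Ns/m$, a set $P\subset\{0,\dots,\ell-1\}^2$ with $s$ elements, and a set $X\subset\Gamma$ with $|X|\ge m/(10^4ks\lambda)$, with the following properties. The patch $v^*(x+\cdot)$ on $P$ is the same for all $x\in X$. For each $x\in X$, the set $x+P$ contains at least $s/24$ errors and at most $s/1000$ defects.*

*Proof.* Call a window *heavy* if it contains at least $12s$ errors, and *light* otherwise. Let $H_\ell$ be the set of positions of the heavy windows of side $\ell$.

We first choose the scale. Let $\ell_*$ be the smallest power of two with $\ell_*^2\ge216Ns/m$. Then $\ell_*^2\le864Ns/m\le N$. Take a grid of side $\ell_*$, and divide its windows into quarters repeatedly, down to single pixels.

At most $9N/\ell_*^2$ windows of this grid meet $\Omega$, so the light ones contain at most $m/2$ errors in total. Every other error lies in a light quarter of a heavy window, namely the smallest heavy window of the subdivision that contains it. A heavy window accounts for at most $48s$ errors in this way. The subdivision therefore contains at least $m/(96s)$ heavy windows. Averaging over the translates of the grid gives

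$$\sum_{2\le\ell\le\ell_*}\frac{|H_\ell|}{\ell^2}\ge\frac m{96s}.$$

The sum has at most $\lambda$ terms, so some $\ell\le\ell_*$ satisfies

$$|H_\ell|\ge\frac{m\ell^2}{96s\lambda}. \tag{3.3}$$

We next group the replicas. Remove from $H_\ell$ the windows with more than $s/1000$ defects. There are at most $1000z\ell^2/s\le|H_\ell|/4$ of them. Partition the remaining positions according to the patch of $v^*$ that their window shows. This gives at most $k\ell^2$ classes. Remove the classes with fewer than $|H_\ell|/(4k\ell^2)$ members. At least half of $H_\ell$ remains, and each remaining class has at least $m/(384ks\lambda)$ members.

For such a class and for $t\in\{0,\dots,\ell-1\}^2$, let $\varphi(t)$ be the proportion of its members $x$ for which $x+t$ is an error. Put $\Phi=\sum_t\varphi(t)$, so that $\Phi\ge12s$.

Suppose that $\sum_t\varphi(t)^2>\Phi/6$ for some class. Since

$$\sum_t\varphi(t)^2\le\#\{t:\varphi(t)\ge1/12\}+\Phi/12,$$

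we can choose a set $P$ of $s$ offsets on which $\varphi\ge1/12$. On average over the class, $x+P$ contains at least $s/12$ errors. Hence it contains at least $s/24$ errors for a proportion at least $1/24$ of the members. These members form the set $X$ required in (b).

Suppose now that $\sum_t\varphi(t)^2\le\Phi/6$ for every class. Draw $x,x_1,x_2$ independently and uniformly in one class, and consider the corresponding vote. Its result at $x+t$ can be wrong only if one of the three pixels involved is a defect, or if two of them are errors. The mean number of errors in the window thus falls from $\Phi$ to at most

$$3\sum_t\varphi(t)^2+\frac{3s}{1000}\le\frac{5\Phi}8.$$

The mean number of modified pixels is at most $2\Phi$. By Jensen's inequality, the mean value of the windows of the class is at least $3\Phi/8-2b\sqrt{2\Phi}$. Since $\Phi\ge512b^2$, this is at least $\Phi/4\ge3s$.

The values of all the windows of side $\ell$ therefore add up to at least $3s|H_\ell|/2$. These windows are shared among $\ell^2$ grids, and (3.3) gives (a). ∎

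## 4. Choice of the patch shape.

### 4.1. Non local means on an arbitrary shape.

A *shape* is a set $D\subset\Omega$ with $s\ge4$ elements, and the *support* of a position $x$ is $x+D$. A given support meets the supports of at most $s^2$ positions. Put $\Delta=3B^2\sqrt{s\lambda}$, and let $Y$ be a copy. For two positions with disjoint supports, define

$$\hat d(x,y)=\sum_{t\in D}\big(Y(x+t)+Y(y+t)-2Y(x+t)Y(y+t)\big).$$

Its mean is the number $d_D(x,y)$ of offsets $t\in D$ with $v(x+t)\ne v(y+t)$.

The filter $F_D$ acts on an estimate $g$ in three steps.

1. For each $x\in\Gamma$, scan $\Gamma$ and retain $y$ if $\hat d(x,y)\le\Delta$ and if its support is disjoint from those of $x$ and of the positions already retained. Stop when $s^3$ positions have been retained.
2. If $s^3$ positions were found, average their noisy patches $Y(y+\cdot)$ on $D$, and round each value to $0$ or $1$. Call $x$ *eligible* if this patch differs from $g(x+\cdot)$ at $17\Delta$ offsets or more.
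3. Choose greedily a maximal family of eligible positions with disjoint supports, and write their patches into $g$.

We denote by $A_D(g)$ the size of this family. Since the shape will depend on the data, we need a guarantee that holds for all shapes at once.

**Lemma 4.1.** *Fix $s\ge4$. With probability at least $1-N^{-2}$, the following hold for every shape $D$ with $s$ elements and every estimate $g$.*

*(i) $\operatorname{err}(F_Dg)\le\operatorname{err}(g)-A_D(g)+4s^3$.*

*(ii) If $D\subset\{0,\dots,\ell-1\}^2$, and if $x+D$ contains at least $25\Delta$ errors for $H$ positions $x$, then*

$$A_D(g)\ge\frac{H-2s^3-zs-k\ell^2s^5}{s^2}.$$

*Proof.* Call a pair of positions with disjoint supports *bad* for $D$ if $|\hat d-d_D|>\Delta$. The $s$ terms of $\hat d$ are independent, and each lies in an interval of length $B^2$. By Hoeffding's inequality, a given pair is bad with probability at most $2N^{-18}$.

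Pairs whose supports are all disjoint are independent. The probability that some shape has $s$ bad pairs with disjoint supports is therefore at most $N^s(16N^2)^s(2N^{-18})^s$. We exclude this event.

For each $D$, take a maximal family of bad pairs with disjoint supports. These supports cover at most $2s^2$ pixels. Call a position *exceptional* if its support contains one of these pixels. Every bad pair includes an exceptional position. There are at most $2s^3$ exceptional positions, and at most $2s^2$ in any family with disjoint supports.

Next, let $y_1,\dots,y_{s^3}$ have disjoint supports. For fixed signs $\epsilon_t$, Hoeffding's inequality gives

$$\mathbb P\Big[s^{-3}\sum_i\sum_{t\in D}\epsilon_t\,(Y-v)(y_i+t)>\Delta\Big]\le N^{-18s^3}.$$

There are at most $2^sN^s(4N)^{s^3}$ choices of the signs, the shape and the positions. We may thus assume that, for all shapes and all such families,

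$$\sum_{t\in D}\Big|s^{-3}\sum_i(Y-v)(y_i+t)\Big|\le\Delta. \tag{4.1}$$

The two excluded events have total probability at most $N^{-2}$.

Suppose that $x$ is not exceptional and that $s^3$ positions were retained for it. At most $2s^2$ of them are exceptional, and the others satisfy $d_D(x,y)\le2\Delta$. By (4.1), the averaged patch is within $\ell^1$ distance $\Delta+2\Delta+2\le4\Delta$ of $v(x+\cdot)$. After rounding, it has at most $8\Delta$ errors.

If such an $x$ is eligible, then $g$ has at least $9\Delta$ errors on $x+D$, and writing the patch gains at least $\Delta\ge1$. Each of the at most $2s^2$ exceptional patches that are written loses at most $s$. This proves (i).

For (ii), discard the exceptional positions, and the at most $zs$ positions whose support contains a defect. Group the others according to the patch of $v^*$ in their window of side $\ell$. The groups with at most $s^5$ members contain at most $k\ell^2s^5$ positions in all.

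Let $x$ belong to a larger group. Every member $y$ whose support is disjoint from that of $x$ has $d_D(x,y)=0$, and hence $\hat d(x,y)\le\Delta$. As long as fewer than $s^3$ positions have been retained, at most $s^5$ positions are ruled out by overlaps. So the scan finds $s^3$ positions. If $x+D$ contains at least $25\Delta$ errors, the rounded patch differs from $g$ at $17\Delta$ offsets or more, and $x$ is eligible. Finally, each position chosen in step 3 rules out at most $s^2$ eligible positions. ∎

### 4.2. Correlations of the residual.

Let $e=|g-v|$ be the indicator of the errors. For a nonempty set $S\subset\Omega$, put

$$\gamma(S)=\sum_{x\in\Gamma}\prod_{t\in S}e(x+t).$$

This is the number of translates of $S$ that consist of errors. Given a copy $Y'$ independent of $g$, the image $\hat e=g+(1-2g)Y'$ has independent pixels, has mean $e$, and is bounded by $B$. Replacing $e$ by $\hat e$ gives an unbiased estimator $\hat\gamma(S)$.

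If $|S|\le4$, changing one pixel of $Y'$ changes $\hat\gamma(S)$ by at most $4B^4$. The bounded differences inequality yields

$$\mathbb P\big[|\hat\gamma(S)-\gamma(S)|>\eta\big]\le2\exp\Big(-\frac{\eta^2}{8NB^8}\Big). \tag{4.2}$$

Let $\ell^2\ge s$, and let $S\subset\{0,\dots,\ell-1\}^2$ have one, two or three elements. The *candidate shape* $D(\ell,S)$ consists of $S$ together with the $s-|S|$ offsets $t\in\{0,\dots,\ell-1\}^2\setminus S$ for which $\hat\gamma(S\cup\{t\})$ is largest. Define $\rho$ by

$$\rho^3=\frac1{10^4\cdot48^4\,ks\lambda}. \tag{4.3}$$

**Lemma 4.2.** *Let $s\ge144$, and let $g$ have $m$ errors and satisfy case (b) of Proposition 3.2 at scale $\ell$. Suppose that $|\hat\gamma-\gamma|\le\rho^3m/8$ on all sets of two, three or four offsets. Then there is a candidate shape $D=D(\ell,S)$ such that $x+D$ contains at least $\rho s/2$ errors for at least $\rho^3m/4$ positions $x$.*

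To be useful in Lemma 4.1, the quantity $\rho s$ must exceed $\Delta$, which grows like $s^{1/2}$. This holds for large $s$, because $\rho s$ grows like $s^{2/3}$. With correlations of order three, the same argument would give only $s^{1/2}$. This is why we go up to order four.

*Proof.* Let $a_j$ be the mean of $\gamma(S)$ over the subsets $S$ of $P$ with $j$ elements. Then $m=a_1\ge a_2\ge a_3\ge a_4$.

For $x\in X$, four distinct random elements $t$ of $P$ all satisfy $e(x+t)=1$ with probability at least $(1/24-3/s)^4\ge48^{-4}$. Hence $a_4\ge48^{-4}|X|\ge\rho^3m$. It follows that $a_{j+1}\ge\rho a_j$ for some $j\in\{1,2,3\}$.

For a set $E$ that strictly contains $S$, let $\bar\gamma_E(S)$ be the mean of $\gamma(S\cup\{t\})$ over $t\in E\setminus S$. Averaged over the subsets $S$ of $P$ with $j$ elements, $\bar\gamma_P(S)-\frac\rho2\gamma(S)$ equals

$$a_{j+1}-\frac\rho2a_j\ge\frac{a_{j+1}}2\ge\frac{\rho^3m}2.$$

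Choose $S$ for which it is at least this average, and let $D=D(\ell,S)$. The sets $D\setminus S$ and $P\setminus S$ have the same size, and the first one maximizes the estimated correlations. Thus $\bar\gamma_D(S)\ge\bar\gamma_P(S)-\rho^3m/4$.

Let $f_x$ be the proportion of errors in $x+(D\setminus S)$. We obtain

$$\sum_{x:\ e=1\text{ on }x+S}\Big(f_x-\frac\rho2\Big)=\bar\gamma_D(S)-\frac\rho2\gamma(S)\ge\frac{\rho^3m}4.$$

Each term is at most $1$, so at least $\rho^3m/4$ terms are positive. For the corresponding positions, $x+S$ consists of errors and $f_x>\rho/2$. Hence $x+D$ contains at least $\rho s/2$ errors. ∎

## 5. Denoising schemes.

### 5.1. A polynomial-time scheme.

The scheme alternates between the filter of Section 4 and the vote of Section 3.

---

**Algorithm 1: restoration of one binary digit**

**input:** the copies $Y_1,\dots,Y_R$ of Lemma 2.4

Initialize $g=0$.

**repeat** $\lceil128\lambda^2\rceil$ times:

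1. Take three unused copies $Y,Y',Y''$, and set $\mathcal G=\{g\}$.
2. For each power of two $s$ with $4\le s\le N$, set $g_0=g$. Then, for $i=0,\dots,N-1$:
   - compute all the candidate shapes from $g_i$ and $Y'$;
   - using $Y$, select the candidate $D$ with the largest $A_D(g_i)$;
   - set $g_{i+1}=F_Dg_i$ (or $g_i$ if there is no candidate), and add it to $\mathcal G$.
3. Replace $g$ by $\mathrm{Vote}(g,\mathcal G,Y'')$.

**output:** $g$

---

Each step examines at most $3\lambda N^3$ shapes, and $|\mathcal G|\le N^2$. The running time is therefore polynomial.

*Proof of Theorem 2.1.* We first fix the parameters of the analysis. Let $s$ be the smallest power of two larger than $C_1B^{12}k^2\lambda^5$, and let $\rho$ be given by (4.3). For $C_1$ large enough,

$$s\ge\max(144,50b^2)\qquad\text{and}\qquad\rho s\ge50\Delta. \tag{5.1}$$

Put

$$I=\lceil32s^2/\rho^3\rceil,\qquad\eta=4B^4\sqrt{NsI\lambda},\qquad m_*=C_2\big(ks^{7/2}\sqrt{\lambda N}+ks^2\lambda z\big).$$

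Since $s\le Ck^2\lambda^{29}$, the number $m_*$ is at most the bound announced in the theorem. We may assume that $m_*<N$. This implies $\sqrt N\ge ks^{7/2}$, and hence $m_*\ge C_2k^2s^7$.

We also have $I\le Cks^3\lambda$, and so

$$\eta/\rho^3\le CB^4k^{3/2}s^3\lambda^2\sqrt N\le Cks^{7/2}\sqrt{\lambda N}.$$

For $C_2$ large enough, it follows that $s\le N$, that $I\le N$, and that every $m\ge m_*/2$ satisfies

$$m\ge\max\big(864s,\ 10^6\lambda z,\ 2^{17}b^2\lambda^2\big), \tag{5.2}$$

$$\max\Big(\eta,\ 8s^5,\ 2s^3+zs+\frac{864ks^6N}m\Big)\le\frac{\rho^3m}8. \tag{5.3}$$

Consider one round of the algorithm. We condition on the earlier rounds, so that $g$ is fixed. With probability at least $1-2N^{-2}$, the conclusions of Lemma 3.1 and of Lemma 4.1, for our value of $s$, both hold.

We also need the correlations to be accurate, although $g_i$ depends on $Y'$. This dependence goes only through the selected shapes. Given $Y$, the image $g_i$ with $i\le I$ belongs to the set of images obtained from $g$ by applying at most $I$ filters $F_D$ with $|D|=s$. This set does not depend on $Y'$, and it has at most $2N^{sI}$ elements. By (4.2) and a union bound, with probability at least $1-N^{-2}$, we have $|\hat\gamma-\gamma|\le\eta$ for all its elements and all sets of two, three or four offsets.

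Assume that these three events hold, and that $m=\operatorname{err}(g)\ge m_*$. Write $m_i=\operatorname{err}(g_i)$. Suppose that, for some $i<I$,

$$m_i\ge m/2\qquad\text{and}\qquad\mathcal V(g_i)<\frac{m_i}{64\lambda}. \tag{5.4}$$

Then $g_i$ is in case (b) of Proposition 3.2, at a scale with $\ell^2\le864Ns/m_i$. By (5.1), (5.3) and Lemma 4.2, some candidate shape $D$ has at least $25\Delta$ errors on at least $\rho^3m_i/4$ of its translates. Lemma 4.1(ii) and (5.3) give $A_D(g_i)\ge\rho^3m_i/(8s^2)$. The selected shape does at least as well. By Lemma 4.1(i) and (5.3),

$$m_i-m_{i+1}\ge\frac{\rho^3m_i}{8s^2}-4s^3\ge\frac{\rho^3m_i}{16s^2}\ge\frac{\rho^3m}{32s^2}.$$

By the choice of $I$, condition (5.4) must fail for some $i\le I$. At the first such index, $m_i\le m$ and

$$m_i-\mathcal V(g_i)\le\Big(1-\frac1{64\lambda}\Big)m.$$

We apply (3.2) with $g'=g_i$, and then (5.2). The output $g^+$ of the round satisfies

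$$\operatorname{err}(g^+)\le\Big(1-\frac1{64\lambda}\Big)m+2b\sqrt{2m}\le\Big(1-\frac1{128\lambda}\Big)m. \tag{5.5}$$

If instead $m<m_*$, Lemma 3.1 shows that the error does not increase.

With probability at least $1-1/N$, the three events hold in every round. Since $N(1-\frac1{128\lambda})^{128\lambda^2}\le1$, the final error is then less than $m_*$. Its expectation is at most $m_*+1$. ∎

### 5.2. A quasi-polynomial-time scheme.

With more time, shapes of polylogarithmic size can be enumerated, and correlations are no longer needed. Let $s=\lceil C_3B^2\lambda\rceil$ with $C_3$ large, so that $50b^2\le s\le C\lambda^5$.

A *stamp* consists of a shape $P$ with $s$ elements, a set $X$ of $s$ positions with disjoint supports, and a patch $w\in\{0,1\}^P$. Applying it means writing $w$ on $x+P$ for each $x\in X$. The number $q$ of pairs $(x,t)$ with $w(t)\ne v(x+t)$ is estimated without bias by

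$$\hat q=\sum_{x\in X}\sum_{t\in P}\big(w(t)+(1-2w(t))\,Y(x+t)\big).$$

A stamp is *approved* if $\hat q\le2s^2/1000$.

We replace step 2 of Algorithm 1 by the following. Start from $g$. As long as some approved stamp differs from the current image at $s^2/25$ pixels or more, apply it, and stop after $N$ applications at the latest. Add the resulting image $g'$ to $\mathcal G$. There are at most $(8N^2)^s$ stamps, so the running time is at most $\exp(C\lambda^6)$.

*Proof of the upper bound in Theorem 2.2.* By Hoeffding's inequality, $|\hat q-q|>s^2/1000$ has probability at most $2\exp(-2s^2/(10^6B^2))$ for each stamp. If $C_3$ is large, then with probability at least $1-N^{-2}$ this happens for no stamp.

On this event, an approved stamp has $q\le3s^2/1000$. When it is applied, the current image has at least $37s^2/1000$ errors under it. So each application strictly decreases the error. Hence $\operatorname{err}(g')\le\operatorname{err}(g)$, and no approved stamp remains applicable to $g'$.

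Put $m_*=C_4(ks^4\lambda+\lambda z)$ with $C_4$ large. Suppose that $m=\operatorname{err}(g)\ge m_*$ and that $\operatorname{err}(g')\ge m/2$. We claim that $g'$ is not in case (b) of Proposition 3.2.

Otherwise $|X|\ge s^3$, so $X$ contains $s$ positions with disjoint supports. Form a stamp from these positions, the shape $P$, and their common patch of $v^*$. It has $q\le s^2/1000$, so it is approved. It differs from $g'$ at no fewer than $s^2/24-s^2/1000\ge s^2/25$ pixels. It is therefore applicable, which is a contradiction.

Thus either $\operatorname{err}(g')<m/2$, or $g'$ is in case (a). In both situations,

$$\operatorname{err}(g')-\mathcal V(g')\le\Big(1-\frac1{64\lambda}\Big)m.$$

Since $m\ge2^{17}b^2\lambda^2$, inequality (5.5) follows, and we conclude as in Section 5.1. Finally, $m_*\le C(k\lambda^{21}+\lambda z)$. ∎

## 6. Lower bounds and discussion.

### 6.1. Arbitrary estimators.

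*Proof of the lower bound in Theorem 2.2.* Let $a=\lfloor\sqrt k/2\rfloor$, so that $a\ge\sqrt k/4$. An image supported in a square of side $a$ has at most $(a+\ell)^2\le k\ell^2$ patches of side $\ell$. Draw the pixels of such a square independently and uniformly in $\{0,1\}$. At each of them, any estimator is wrong with probability at least

$$\frac12\sum_j\min\big(\Pi(0,j),\Pi(1,j)\big)\ge\frac p2.$$

The mean error is at least $pa^2/2\ge pk/32$. ∎

### 6.2. Efficient estimators.

The difficult images are hierarchical. A sparse motif is repeated at sparse positions, the result is repeated at sparse positions, and so on.

*Proof of Theorem 2.3.* We may assume that $\varepsilon<1/2$. Suppose that such an algorithm exists. Fix integers $r>\max(1,1/\kappa)$ and $j$, with $\theta:=2^{-j}\le p/(M+1)$. We construct a test for cliques of size $\lceil\nu^{1/2-\varepsilon/2}\rceil$ in $(r+1)$-uniform hypergraphs on $\nu$ vertices.

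Let $a=\lfloor\sqrt{\nu/(r+1)}\rfloor$, and fix disjoint sets of vertices $V_0,\dots,V_r$, each of size $a^2$. For $i\ge1$, identify $V_i$ with $\{0,\dots,a-1\}^2$. Put $n=a^r$. Every pixel has a unique expansion $x=\sum_{i=1}^ra^{i-1}x_i$ with $x_i\in V_i$. For $w\in V_0$, let $E_w(x)=1$ if $\{w,x_1,\dots,x_r\}$ is an edge, and $E_w(x)=0$ otherwise.

For each set $J\subset V_0$ of $j$ vertices, we draw an image $U_J$, pixel by pixel and independently. If $E_w(x)=1$ for all $w\in J$, then $U_J(x)$ has law $\Pi(1,\cdot)$. Otherwise it has law

$$\frac{\Pi(0,\cdot)-\theta\,\Pi(1,\cdot)}{1-\theta},$$

which is a probability distribution by the choice of $\theta$. We run the algorithm on $U_J$, and let $O_J$ be the set of pixels where its output equals $1$.

The test declares a clique if, for some $J$ and some $w\in V_0\setminus J$, we have $|O_J|\ge N^{1/4}$ and $E_w=1$ on at least three quarters of $O_J$. It runs in polynomial time.

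If no clique is planted, $E_w$ is independent of $O_J$. By Hoeffding's inequality, the probability of a false alarm is at most $\nu^{j+1}\exp(-N^{1/4}/8)$, which tends to zero.

Suppose that a clique $K$ is planted. With probability tending to one, $|K\cap V_i|\ge|K|/(2r+2)$ for every $i$. Condition on such a $K$, and choose $J$ and $w\notin J$ inside $K\cap V_0$. Define

$$u^0(x)=\prod_{i=1}^r\mathbf 1\{x_i\in K\}.$$

The number $\mu$ of pixels with $u^0=1$ is at least $c_rN^{1/2-\varepsilon/2}$, for some $c_r>0$. At these pixels, $\prod_{w'\in J}E_{w'}$ equals $1$. At the other pixels, its values are independent Bernoulli variables with parameter $\theta$. So $U_J$ is distributed exactly as the image (2.1) obtained from $u^0$.

We check that $u^0\in\mathcal C_{16a^2}$. For $\ell\le n$, let $i$ be the smallest integer with $a^i\ge\ell$. Partition $\mathbb Z^2$ into aligned blocks of side $a^i$. On each block, $u^0$ is either zero or equal to one fixed pattern. A window of side $\ell$ lies within $2\times2$ blocks, so there are at most $16a^{2i}\le16a^2\ell^2$ patches. For $\ell>n$, there are at most $(n+\ell)^2\le4\ell^2$. Since $16a^2=16N^{1/r}\le N^\kappa$ for large $\nu$, the assumed guarantee applies to $u^0$.

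By Markov's inequality, the algorithm makes at most $\mu/4$ errors with probability tending to one. Then $O_J$ contains at least $3\mu/4\ge N^{1/4}$ pixels of $\{u^0=1\}$, and at most $\mu/4$ other pixels. As $E_w=1$ on $\{u^0=1\}$, the test declares a clique. This contradicts the conjecture. ∎

### 6.3. Discussion.

The number $\sqrt N$ has the same meaning in the upper and lower bounds. A repeated detail contributes to a correlation once per occurrence, while the noise in this correlation is of order $\sqrt N$. Details that occur much more often than this can be located from correlations of low order. The hierarchical images of Section 6.2 hide slightly fewer occurrences, and finding them is at least as hard as detecting a planted clique.

The results have clear limits. The logarithmic factors make the bounds uninformative at usual image sizes, and we make no claim about practical performance. The constants depend on $M$, $p$ and $\sigma$. Departures from self-similarity are measured by a number of pixels, which covers isolated defects but not small variations of gray level spread over the whole image. Finally, the two polynomial-time exponents meet only as $\kappa\to0$.

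## 7. Conclusion.

Patch redundancy alone allows a nearly minimax restoration from impulse or mixed noise in quasi-polynomial time. In polynomial time, a patch-based scheme that learns the shape of its patches leaves $N^{1/2+o(1)}$ wrong pixels on images of $\mathcal C_k$ with $k=N^{o(1)}$. Under the hypergraph planted clique conjecture, no efficient method has a smaller exponent once $k$ is a positive power of $N$. For this class of images, this answers the two questions of [9] recalled in the introduction. It remains to find the exact polynomial-time dependence on $k$, and to treat textures whose patches repeat only approximately.
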